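\documentclass[pre,onecolumn,amssymb,amsmath,nobibnotes]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Intermediate deviations for the full counting statistics of periodic Riesz gases:\\ a threshold at $s=d-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Riesz gas with exponent $-2<s<d$ on a torus of dimension $d\ge2$, at unit density and at any fixed temperature, and we count the particles in a smooth domain of size $R\to\infty$. We prove that the centred cumulant generating function, at fixed argument, is asymptotically quadratic if and only if $s\ge d-1$. For $s<d-1$, a deviation $q$ with $R^{d-1}\ll q\ll R^d$ has a logarithmic cost proportional to $S(q/S)^{1+d-s}$, where $S$ is the area of the boundary. We determine the constant, in closed form when $s\ge d-2$. For $s>d-1$, the cost is Gaussian, with an explicit constant, from $q$ of order $R^s$ up to $q=o(R^d)$. At $s=d-1$ the same holds from order $R^{d-1}\ln R$, with a logarithmic modulation. The proofs rest on a local law valid for all these exponents, including the sub-Coulomb ones, and on a rigorous form of the Spivak--Kivelson argument against phase coexistence.
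\end{abstract}
\maketitle

\section{Introduction}

The full counting statistics (FCS) of a particle system is the law of the number of particles in a given domain. Under a long-range repulsion this number is expected to fluctuate much less than for independent points \cite{MY}, and its atypical values should be governed by electrostatics \cite{JLM}. Random matrices provide the best understood examples, and they display two different scenarios.

For the Gaussian Unitary Ensemble (GUE), the rate function of macroscopic deviations is quadratic near its minimum, up to a logarithm. It joins the Gaussian regime directly \cite{MNSV,MMSV}. For the complex Ginibre ensemble it is cubic \cite{ATW}. Lacroix-A-Chez-Toine \emph{et al.} \cite{source} traced this difference to an \emph{intermediate regime}. At fixed argument $\mu$, the cumulant generating function (CGF) of a disk is its perimeter times a non-quadratic function, which grows like $|\mu|^{3/2}$. They asked which other gases have such a regime.

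Precise answers have so far relied on exact solvability \cite{FL,Charlier,CE,BL}. For general Coulomb gases, the tail exponents predicted by Jancovici, Lebowitz and Manificat \cite{JLM} are supported by bounds in part of the range \cite{Leble,Thoma} and by results on a hierarchical model \cite{NY}. Less is known for Riesz gases (see \cite{Lewin} for a review). Boursier treated the circle with $0<s<1$ \cite{Boursier}. In higher dimension, local laws are available for the Coulomb exponent $s=d-2$ \cite{AS} and for $d-2<s<d$ \cite{PS}. We know of no sharp tail for the non-Coulomb gases in $d\ge2$ below the volume scale, and of no microscopic local law for $s<d-2$.

Here we decide between the two scenarios for all long-range Riesz gases on a torus of dimension $d\ge2$. Put
\be
\alpha=\frac{d-s}{2},\qquad A=(-\nabla^2)^\alpha,\qquad (u,\nu)=\int u\,d\nu .
\ee
On the torus $(\R/L\mathbb Z)^d$ we place $N=L^d$ particles with law
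\be\label{model}
d\Prob\propto e^{-\beta\sum_{i<j}g(x_i-x_j)}\,dx_1\cdots dx_N,\qquad
g(x)=L^{-d}\sum_{k\in(2\pi/L)\mathbb Z^d\setminus0}|k|^{-2\alpha}e^{ik\cdot x}+{\rm const}.
\ee
This $g$ is the periodic version of a positive multiple of $|x|^{-s}/s$, or of $-\ln|x|$ if $s=0$. Fix a nonempty open set $D$ with smooth boundary and closure in $(-\frac12,\frac12)^d$. For $R\le L$, let $N_R$ be the number of particles in $D_R=RD$, and set
\be
Q=N_R-|D_R|,\qquad \chi_R(\mu)=\ln\E e^{\mu Q},\qquad S_R=|\partial D_R|.
\ee
Two constants enter the result. For $s>d-1$ we need the fractional perimeter $V_R=(\one_{D_R},A\one_{D_R})$ on the torus, which is of order $R^s$. For $s<d-1$ we need the value of an obstacle problem on the line,
\be\label{J}
J_\alpha=\inf_{F\ge\one_{x\le0}}\mathcal J(F),\qquad
\mathcal J(F)=\int_\R(F-\one_{x\le0})\,dx+\tfrac12(F,AF).
\ee
It satisfies $0<J_\alpha<\infty$. With ${\rm B}$ the Beta function,
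\be\label{Jexplicit}
J_\alpha=\frac{4\alpha^2}{4\alpha^2-1}\left[\frac{\Gamma(2\alpha)}{{\rm B}(\frac12,\alpha)}\right]^{\frac1{2\alpha}}\qquad\text{for } d-2\le s<d-1 .
\ee

\begin{theorem}\label{main}
Fix $d\ge2$, $-2<s<d$ and $\beta>0$. Let $R\to\infty$, and let $L\ge R$ and $\mu=o(R^{2\alpha})$ depend on $R$ in any way. Then
\be\label{cgf}
\chi_R(\mu)\sim
\begin{cases}
J_\alpha\,\beta^{-\frac1{2\alpha}}\,S_R\,|\mu|^{1+\frac1{2\alpha}}, & s<d-1,\quad |\mu|\to\infty,\\[1ex]
\dfrac{\mu^2S_R}{2\pi\beta}\,\ln\dfrac{R}{1+|\mu|}, & s=d-1,\quad \liminf|\mu|>0,\\[2ex]
\dfrac{\mu^2V_R}{2\beta}, & s>d-1,\quad \liminf|\mu|>0,
\end{cases}
\ee
where $\sim$ means that the ratio tends to one.
\end{theorem}

\begin{corollary}\label{tails}
In the same setting, for $q=o(R^d)$, either sign, and any fixed $c>0$,
\be\label{tail}
-\ln\Prob(\pm Q\ge q)\sim
\begin{cases}
\dfrac{(2\alpha/J_\alpha)^{2\alpha}}{(1+2\alpha)^{1+2\alpha}}\;\beta S_R\Big(\dfrac q{S_R}\Big)^{1+d-s}, & s<d-1,\quad q/R^{d-1}\to\infty,\\[2ex]
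\dfrac{\pi\beta q^2}{2S_R\ln(R^d/q)}, & s=d-1,\quad q\ge cR^{d-1}\ln R,\\[2ex]
\dfrac{\beta q^2}{2V_R}, & s>d-1,\quad q\ge cR^s .
\end{cases}
\ee
\end{corollary}

For $s\ge d-1$ the CGF at fixed $\mu$ is thus asymptotically quadratic. The scale that carries the intermediate regime of Ref.~\cite{source} is Gaussian, and the marginal case has the logarithm of the GUE.

For $s<d-1$, the divergence of $\mu$ in \eqref{cgf} may be arbitrarily slow. By convexity, $\chi_R/S_R$ is then locally bounded, and each of its limit points grows like $|\mu|^{1+1/(2\alpha)}$. This exponent is less than two, so the deviations of surface order are non-Gaussian at every temperature. We do not prove that the limit point is unique, and we do not determine the tails below the ranges in \eqref{tail}.

Section \ref{sec:finite} contains the estimates for finite $N$. Section \ref{sec:large} derives the regimes from them, using a screening property proved in Section \ref{sec:stress}. Section \ref{sec:concl} concludes. Three lemmas are proved in the appendices.

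\section{Estimates for finite $N$}\label{sec:finite}

We identify functions and measures on the torus with periodic ones on $\R^d$, and assume $L\ge10$. We write $B_r(x)$ for a ball, $B_r=B_r(0)$, and $\lesssim$ for an inequality up to a constant independent of $L$ and of the scales involved.

Let $X=\sum_i\delta_{x_i}$. A \emph{background} is a smooth periodic function $b$ of mean one. Given $b$, define the charge and the potentials by
\be
\xi=X-b,\qquad \varphi=g*\xi,\qquad \varphi_i=\varphi-g(\cdot-x_i).
\ee
Then $A\varphi=\xi$ and $\varphi$ has mean zero. Let $\Prob_b$ be the Gibbs measure of $H_b=\frac12\iint_{x\ne y}g(x-y)\,d\xi\,d\xi$. Weighting $\Prob$ by $e^{t(f,X)}$ produces $\Prob_{b_t}$, with $b_t=1+tAf/\beta$. Differentiating in $t$ gives the exact formula
\be\label{exact}
\ln\E e^{(f,X-1)}=\frac{(f,Af)}{2\beta}+\int_0^1\E_{b_t}(f,\xi)\,dt .
\ee
The first term is electrostatic. To control the second, we need bounds on $\xi$ that are uniform in the background.

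We use a decomposition of Fefferman--de la Llave type \cite{HS}. Let $\eta\ge0$ be smooth and radial, of mass one and supported in $B_{1/2}$. Put $\eta_r=r^{-d}\eta(\cdot/r)$ and
\be
g_r=c_\alpha\int_0^r\rho^{2\alpha-1}\,\eta_\rho*\eta_\rho\,d\rho ,
\ee
with $c_\alpha$ chosen so that $\hat g_\infty(k)=|k|^{-2\alpha}$. The kernel $g_r$ is nonnegative, integrable and supported in $B_r$. The rest of the potential is
\be\label{theta}
\varphi-g_r*\xi=\theta_r*\varphi,\qquad \theta_r=r^{-d}\theta(\cdot/r),\qquad \hat\theta=1-|k|^{2\alpha}\hat g_1 .
\ee
Since $\hat g_1$ is smooth and $\hat\theta$ decays rapidly, $\theta$ and its derivatives are $O((1+|x|)^{-d-2\alpha})$. Also $\int\theta=1$.

We fix the constant in \eqref{model} by $(g-g_1)(0)=0$. The periodization of $\eta_\rho*\eta_\rho$ differs from its value at $0$ by $O(\rho^{-d}\min(1,|x|^2/\rho^2))$. Integrating over $\rho\ge1$ gives
\be\label{omega}
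g(x)\ge-C\omega(|x|),\qquad \omega(\rho)=\begin{cases}\ln(2+\rho),&s\ge0,\\(1+\rho)^{-s},&s<0,\end{cases}
\ee
and $g\ge-C$ when $s>0$.

An \emph{$r$-bump} centred at $x_0$ is a function $u=u_0((\cdot-x_0)/r)$, with $u_0$ in a fixed bounded subset of the Schwartz space. It satisfies
\be\label{Abump}
|Au(x)|\lesssim r^{-2\alpha}(1+|x-x_0|/r)^{-d-2\alpha},\qquad \textstyle\int Au=0 .
\ee

\begin{proposition}[Local law]\label{local}
Let $-2<s<d$, $\varepsilon\le b\le1/\varepsilon$ and $p<\infty$. The following bounds hold in $L^p(\Prob_b)$, uniformly in $L$, $b$ and $x$.
\begin{enumerate}
\item[(a)] $X(B_1(x))$ and $\sum_{x_i\in B_1(x)}\sum_{j\ne i}g_1(x_i-x_j)$ are $O(1)$.
\item[(b)] If $s>0$, then $\int_{B_1(x)}|\varphi|$ is $O(1)$.
\item[(c)] If $u$ is an $r$-bump with $r\ge1$, then $(u,\xi)$ is $O(e(r))$, where $e(r)=r^s$ for $s>0$ and $e(r)=\ln(2+r)$ for $s\le0$.
\end{enumerate}
\end{proposition}

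A particle is unlikely to sit where the potential is much higher than it is elsewhere. For the Coulomb gas, Thoma turned this fact into density bounds through the maximum principle \cite{Thoma2}. That principle fails for $s<d-2$. We replace it by the following deterministic statement, proved in Appendix \ref{app:boot}.

\begin{lemma}\label{boot}
Let $\varepsilon\le b\le1/\varepsilon$, $c\in\R$ and $T\ge1$. Put $v=\varphi-c$ and $\lambda(\rho)=T+\omega(\rho)$. Suppose that, for all particles and all $x$,
\be\label{hyp}
\varphi_i(x_i)-c\lesssim\lambda(|x_i|),\qquad \int_{B_1(x)}v_-\lesssim\lambda(|x|).
\ee
Then $\int_{B_\rho}|v|\lesssim\lambda(\rho)\rho^d$ and $X(B_\rho)\lesssim\rho^d$ for every $\rho\ge CT^{1/(2\alpha)}$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{local}]
Moving particle $i$ to $y$ changes $H_b$ by $\varphi_i(y)-\varphi_i(x_i)$. Exchanging the integration variables $x_i$ and $y$ therefore gives, for $a\ge0$ on the torus,
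\be\label{gnz}
\E_b\sum_ia(x_i)\int a(y)\,e^{\beta\varphi_i(x_i)-\beta\varphi(y)+\beta g(y-x_i)}\,dy=\Big(\int a\Big)\,\E_b(a,X).
\ee
Take $a=e^{-n\omega(|x|)}$, with $|x|$ the torus distance to the origin and $n$ a large constant. By \eqref{omega}, $e^{\beta g(y-x)}\ge a(x)a(y)$. Define the random variables $c$ and $W$ by
\be
e^{-\beta c}=\int a^2e^{-\beta\varphi},\qquad W=\sum_ia(x_i)^2e^{\beta(\varphi_i(x_i)-c)} .
\ee
Then $\E_bW\lesssim n_*$, where $n_*=\sup_x\E_bX(B_1(x))\le N$. The hypotheses \eqref{hyp} hold with $T=1+\ln_+W$. The first follows from the definition of $W$, and the second from $\int a^2e^{-\beta v}=1$ and Jensen's inequality.

Lemma \ref{boot} gives $X(B_1)+\int_{B_1}|v|\lesssim T^C$. The origin is arbitrary, so $n_*\lesssim(1+\ln_+n_*)^C$. Hence $n_*\lesssim1$, and all moments of $T$ are bounded. For $x_i\in B_1$, Eq.~\eqref{theta} gives
\be
\sum_{j\ne i}g_1(x_i-x_j)\le\varphi_i(x_i)-c+|\theta*v(x_i)|+C\lesssim T^C,
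\ee
which proves (a). For an $r$-bump centred at the origin, \eqref{Abump} gives $|(u,\xi)|=|\int v\,Au|\lesssim T^Cr^s\omega(r)$. This proves (c) for $s\le0$.

For $s>0$ we have $g\ge-C$, so we may repeat the argument with $a(x)+a(x-y)$ in place of $a(x)$. The lemma then applies at both centres with the same $c$. Hence $\int_{B_1}\int_{B_1(y)}|\varphi(z)-\varphi(z')|\,dz'dz$ is bounded in $L^p$, uniformly in $y$. Averaging over $y$ proves (b), because $\varphi$ has mean zero. Then (c) follows from (b) and \eqref{Abump}.
\end{proof}

Let $\delta(x)$ be the signed distance to $\partial D_R$, positive outside. A \emph{parallel set} is $D'=\{\delta\le t\}$ with $t=o(R)$. For $r\le R$, the function $(\eta_r-\eta_{2r})*\one_{D'}$ is a sum of $O((R/r)^{d-1})$ $r$-bumps. Summing over dyadic $r$ gives, for $1\le w\le R$,
\be\label{layers}
\|(\eta_w*\one_{D'},\xi)\|_{L^p}\lesssim\sum_{w\le r\le2R}(R/r)^{d-1}e(r),\qquad
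\|(\one_{D'}-\eta_1*\one_{D'},\xi)\|_{L^p}\lesssim R^{d-1}.
\ee
The sum is dominated by its smallest scale exactly when $s<d-1$.

\section{The limit of large $R$}\label{sec:large}

We take $\mu>0$. The case $\mu<0$ is the same argument for the complement of $D_R$, whose charge is $-Q$.

\subsection{Non-Gaussian regime, $s<d-1$}

Here $2\alpha>1$. Call a smooth function on $\R$ a \emph{profile} if it equals $1$ near $-\infty$ and $0$ near $+\infty$. Appendix \ref{app:1d} proves the following lemma, together with $0<J_\alpha<\infty$ and Eq.~\eqref{Jexplicit}.

\begin{lemma}\label{prof}
For every $\epsilon>0$ there are profiles $F_\pm$ with $\inf AF_\pm>-1$ such that
\be
F_+\ge\one_{x\le0},\qquad \mathcal J(F_+)\le J_\alpha+\epsilon,\qquad \int_{-\infty}^0AF_--\tfrac12(F_-,AF_-)\ge J_\alpha-\epsilon .
\ee
\end{lemma}

For $F=F_\pm$ put $f=\mu F(\delta/w)$, where $w=(\mu/\beta)^{1/(2\alpha)}$. By assumption $1\ll w\ll R$. In units of $w$ the boundary becomes flat, and the kernel of $A$ is $O(|x|^{-d-2\alpha})$ away from the origin. Consequently $Af/\beta=(AF)(\delta/w)+o(1)$ uniformly, and
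\be
\int_{|\delta|>Kw}|Af|\lesssim wS_R\big(K^{1-2\alpha}+(R/w)^{1-2\alpha}\big).
\ee
Integrating in normal coordinates and letting $K\to\infty$, we obtain
\be\label{flat}
\frac{(f,Af)}{\beta\mu wS_R}\to(F,AF),\qquad
\frac{\int_{D_R}Af}{\beta wS_R}\to\int_{-\infty}^0AF,\qquad
\frac{\int(f-\mu\one_{D_R})}{\mu wS_R}\to\int(F-\one_{x\le0}).
\ee

The backgrounds $b_t$ are bounded above and away from zero, so Proposition \ref{local} applies. Moreover $f=-\mu\int F'(\tau)\one_{\delta\le\tau w}\,d\tau$. By \eqref{layers}, $\E_{b_t}(f,\xi)$ and $\mu\,\E_{b_t}(\one_{D_R},\xi)$ are both $O(\mu S_R)$. This is negligible compared with $\mu wS_R$.

With $F=F_+$ we have $\mu Q\le(f,X-1)+\int(f-\mu\one_{D_R})$. Equations \eqref{exact} and \eqref{flat} then give
\be
\chi_R(\mu)\le\mu wS_R\,(J_\alpha+\epsilon+o(1)).
\ee
With $F=F_-$, Jensen's inequality under $\Prob_{b_1}$ gives
\begin{align}
\chi_R(\mu)&\ge\ln\E e^{(f,X-1)}+\E_{b_1}\big[\mu Q-(f,X-1)\big]\nonumber\\
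&=\frac\mu\beta\int_{D_R}Af-\frac{(f,Af)}{2\beta}+O(\mu S_R)\ \ge\ \mu wS_R\,(J_\alpha-\epsilon-o(1)).
\end{align}
This proves the first line of \eqref{cgf}.

\subsection{Gaussian regime, $s\ge d-1$}

Let $f_\pm=\mu\,\eta_w*\one_{\delta\le\pm w}$, with $1\ll w\ll R$. Then $f_-\le\mu\one_{D_R}\le f_+$, so
\be\label{sandwich}
\ln\E e^{(f_-,X-1)}-C\mu wS_R\le\chi_R(\mu)\le\ln\E e^{(f_+,X-1)}+C\mu wS_R .
\ee
We also have $\|Af_\pm\|_\infty\lesssim\mu w^{-2\alpha}$, and
\be\label{norms}
(f_\pm,Af_\pm)\sim\mu^2V_R\quad(s>d-1),\qquad (f_\pm,Af_\pm)\sim\frac{\mu^2S_R}{\pi}\ln\frac Rw\quad(s=d-1).
\ee
To see \eqref{norms}, write $(f,Af)$ as a multiple of $\int\|f(\cdot+z)-f\|_2^2\,|z|^{-d-2\alpha}dz$. The squared norm is $O(\mu^2S_R\min(|z|^2/w,|z|,R))$. For $2\alpha<1$, dominated convergence applies. For $2\alpha=1$, the range $w\ll|z|\ll R$ dominates. There the boundary is flat, and the coefficient per unit area is that of a step on the line, $\int_{1/R<|k|<1/w}dk/(2\pi|k|)$.

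By passing to subsequences, we may assume that $\mu$ diverges or stays bounded. If $\mu\to\infty$, take $w=C\mu^{1/(2\alpha)}$, with $C$ so large that $|b_t-1|\le\frac12$. By \eqref{layers}, the last term of \eqref{exact} is $O(1/\mu)$ times the first. The error $\mu wS_R$ is also negligible, because $w\ll R$.

If $\mu$ stays bounded, take $w=\sqrt{\ln R}$. The main term has order
\be
m_R=R^s\quad(s>d-1),\qquad m_R=R^{d-1}\ln R\quad(s=d-1),
\ee
and $wS_R=o(m_R)$. The local law now bounds the last term of \eqref{exact} only by $O(m_R)$. The next statement, proved in Section \ref{sec:stress}, improves this bound.

\begin{proposition}[Perfect screening]\label{screen}
Let $d-1\le s<d$, let $\mu$ be bounded, and let $1\ll w\ll R$. For $f=f_\pm$ and each $t\in[0,1]$, we have $\E_{b_t}(f,\xi)=o(m_R)$.
\end{proposition}

Dominated convergence in \eqref{exact} now gives the last two lines of \eqref{cgf}. This proves Theorem \ref{main}.

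To deduce Corollary \ref{tails}, let $\gamma=1+1/(2\alpha)$ if $s<d-1$, and $\gamma=2$ otherwise. Let $\mu_R$ be the smallest $\mu>0$ at which the right side of \eqref{cgf} equals $\mu q/\gamma$. The conditions on $q$ place $\mu_R$ in the range of the theorem. Hence $\chi_R(t\mu_R)/(\mu_Rq)\to|t|^\gamma/\gamma$ for all real $t$. This limit is finite and differentiable, so the G\"artner--Ellis theorem \cite{DZ} gives
\be
-\ln\Prob(\pm Q\ge q)\sim(1-1/\gamma)\,\mu_Rq .
\ee
Solving for $\mu_R$ yields \eqref{tail}. For $s=d-1$ one uses $\ln[R/(1+\mu_R)]\sim\ln(R^d/q)$.

\subsection{Regime of typical fluctuations}

The local law also gives a surface law for the variance, by a spectral argument as in Ref.~\cite{LR}:
\be
{\rm Var}\,N_R\lesssim R^{d-1}\qquad\text{if $D$ is a ball and } -2<s<\tfrac{d-1}2 .
\ee
Indeed, $\Prob$ is translation invariant, so ${\rm Var}\,(u,X)=\int|\hat u|^2d\sigma$ for a positive measure $\sigma$. Testing with $u=\eta(\cdot/r)$ gives $\sigma(B_{1/r})\lesssim r^{-2d}e(r)^2$. Testing with $u=e^{ik\cdot x}\eta$ gives $\sigma(B_1(k))\lesssim1$. Hence $\int|k|^{-d-1}d\sigma\lesssim1$, and it remains to use $|\hat\one_{B_R}(k)|^2\lesssim R^{d-1}|k|^{-d-1}$.

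\section{Connection with the absence of phase coexistence}\label{sec:stress}

Proposition \ref{screen} could fail at a first-order transition. A small change of density could then select one phase inside $D_R$ and another outside, with a jump of potential between them. Spivak and Kivelson argued that such coexistence is unstable for electrons in a plane, because the interface has negative energy \cite{SK,JKS}. A related theorem for Ising spins is in Ref.~\cite{BCK}. We turn this idea into a statement on the stress tensor. Throughout, $d-1\le s<d$, so $s>0$.

We shall use three consequences of Proposition \ref{local}.
\begin{enumerate}
\item[(i)] If $k(x,y)$ is jointly an $r$-bump in $x$ and an $r'$-bump in $y$, then $\E_b|\iint k\,d\xi\,d\xi|\lesssim(rr')^s$. This follows by expanding $k$ in products of Hermite functions.
\item[(ii)] Restricting either variable to a ball of radius $\ell\ge1$, or to its complement, costs a factor $\ln(2+\min(r,\ell))$, where $r$ is the scale of that variable. This follows as in \eqref{layers}.
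\item[(iii)] The kernel $G_\rho=g_{2\rho}-g_\rho$ is $\rho^{-s}$ times a $\rho$-bump. We may therefore split the interaction as $g_K+\sum_\rho G_\rho$, over $\rho=K,2K,\dots$, and apply (i) and (ii) to each $G_\rho$.
\end{enumerate}

Write $\|u\|_*=\int\sup_{B_1(x)}|u|\,dx$, with the integral over the torus. Consider a sequence of systems with $L\to\infty$ and $\|b-1\|_\infty\to0$. Call a sequence of probability densities $p$ on these tori \emph{flat} if $\|\nabla p\|_*\to0$. By Proposition \ref{local}(a), along a subsequence there is a limiting pair correlation measure $\mathcal C$, defined by
\be
\int F\,d\mathcal C=\lim\E_b\iint p(x)F(y-x)\,d\xi(x)\,d\xi(y)
\ee
for continuous, compactly supported $F$. Off the diagonal, $F$ may have a singularity $O(|z|^{-s})$, since the same proposition gives uniform integrability. Flatness implies, for compactly supported, piecewise continuous kernels with at most this singularity,
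\be\label{avg}
\lim\int p(a)\,\E_b\iint k(x-a,y-a)\,d\xi\,d\xi\;da=\int\Big[\int k(x,x+z)\,dx\Big]\mathcal C(dz).
\ee
The \emph{stress} seen from $p$ is the matrix
\be
\Pi=\lim_{K\to\infty}\Pi_K,\qquad \Pi_K=\frac12\int_{z\ne0}z\otimes\nabla g_K(z)\,\mathcal C(dz).
\ee
The limit exists because, by (i) and \eqref{avg}, the scale $\rho$ contributes $O(\rho^{-2\alpha})$.

\begin{lemma}\label{stress}
Let $d-1\le s<d$. Two flat sequences $p,p'$ on the same sequence of systems have the same stress: $\Pi=\Pi'$.
\end{lemma}

The proof, in Appendix \ref{app:swap}, exchanges two large balls sampled from $p$ and $p'$ and then deforms one of them. If $\Pi\ne\Pi'$, this lowers the free energy.

\begin{proof}[Proof of Proposition \ref{screen}]
Write $b=b_t$, so that $\|b-1\|_\infty\lesssim w^{-2\alpha}$. Put $\psi=-\nabla(-\nabla^2)^{\alpha-1}f$, so that $\dv\psi=Af$. The field $\psi$ is the convolution of $\mu\one_{D'}$ with an odd periodic kernel whose derivatives of order $j$ are $O((w+|x|)^{1-d-2\alpha-j})$.

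Cut this kernel into odd pieces at the dyadic scales $w\le r\lesssim L$. Each piece has mean zero, so it contributes only within distance $O(r)$ of $\partial D'$. For $r\le R$ it gives $O((R/r)^{d-1})$ $r$-bumps of amplitude $r^{1-2\alpha}$. For $r>R$ it gives $O(1)$ of them, of amplitude $(R/r)^dr^{1-2\alpha}$. Summing over $r$,
\be\label{psi}
\|\psi\|_\infty\lesssim\frac{m_R}{R^{d-1}},\qquad\|\nabla\psi\|_*\lesssim m_R,\qquad\|\nabla^2\psi\|_*\lesssim R^{d-1}w^{-2\alpha},
\ee
where $\nabla^2\psi$ here stands for all second derivatives.

The partition function is unchanged by the substitution $x_i\mapsto x_i+\tau\psi(x_i)$. Differentiating at $\tau=0$ gives the virial identity, which also underlies the transport method of Ref.~\cite{LS}:
\be\label{virial}
\E_b\int\varphi\,\dv(b\psi)=\E_b\,\mathcal A-\beta^{-1}\E_b(\dv\psi,X),\qquad
\mathcal A=\frac12\iint_{x\ne y}(\psi(x)-\psi(y))\cdot\nabla g(x-y)\,d\xi\,d\xi .
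\ee
We have $\nabla b=t\beta^{-1}\nabla\dv\psi$, so \eqref{psi} gives $\|\dv((b-1)\psi)\|_*\lesssim w^{-2\alpha}m_R$. By Proposition \ref{local}(b), the left side of \eqref{virial} is therefore $\E_b(f,\xi)+o(m_R)$. By Proposition \ref{local}(c), the mean of $(\dv\psi,X)=(\dv\psi,\xi)+\int(b-1)\dv\psi$ is $O(w^{-2\alpha}m_R)$. It remains to show that $\E_b\,\mathcal A=o(m_R)$.

Fix $K$, and consider one $r$-bump of unit amplitude in $\psi$. By (i), the scale $\rho$ contributes $O(r^{d-1}\rho^{-2\alpha})$ to $\E_b\mathcal A$ if $\rho\le r$, and $O(r^s/\rho)$ if $\rho>r$. Summing over bumps, all scales $\rho\ge K$ together contribute $O(K^{-2\alpha}m_R)$.

In the part with $g_K$, replace $\psi(x)-\psi(y)$ by $\nabla\psi(x)(x-y)$. The error is $O_K(\|\nabla^2\psi\|_*)=o(m_R)$. Each entry of $\nabla\psi$ has mean zero. By \eqref{psi}, it can be written as $Cm_R(p-p')$ with $p,p'$ flat: take its positive and negative parts, and add a common constant. Along a subsequence, this entry contributes $Cm_R$ times an entry of $\Pi_K-\Pi'_K+o(1)$. Letting $K\to\infty$ and using Lemma \ref{stress} finishes the proof.
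\end{proof}

\section{Conclusions and outlook}\label{sec:concl}

For periodic Riesz gases in $d\ge2$, the exponent alone decides whether the CGF at fixed argument is asymptotically Gaussian. The threshold is $s=d-1$, at every temperature and for every smooth domain. As $L\ge R$ is arbitrary, the tails \eqref{tail} also hold for every infinite-volume limit point of the gas, with $V_R$ computed in $\R^d$.

The constants agree with the two solvable examples. The Ginibre interaction corresponds to $d=2$, $s=0$ and $\beta=4\pi$. A disk of radius $r$ in the unit droplet has $S_R=2r\sqrt{\pi N}$ in our units. Since $J_1=2\sqrt2/3$, Eq.~\eqref{cgf} reads $\frac23\sqrt{2N}\,r|\mu|^{3/2}$, as in Ref.~\cite{source}. Formally setting $d=1$, $s=0$, $\beta=2\pi$ and $S_R=2$ in the second line gives the GUE variance $\pi^{-2}\ln R$.

For $s<d-1$, the convergence of $\chi_R(\mu)/S_R$ at fixed $\mu$ remains open. It may depend on the phase of the gas. It would also be natural to treat confining potentials, and to extend the Gaussian law for $s\ge d-1$ down to a central limit theorem.

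\appendix

\section{The deterministic bound on the potential}\label{app:boot}

We prove Lemma \ref{boot}. For a scale $\ell$, put $h=e^{-2a}$ with $a(x)=(1+|x|^2/\ell^2)^{1/2}$.

\emph{Step 1: the weighted short-range energy is almost positive.} We claim that, for a large constant $K$ and $r=\ell/K\ge2$,
\be\label{pos}
\iint_{x\ne y}h(x)\,g_r(x-y)\,d\xi\,d\xi\ge-C\omega(r)\,(h,X+1).
\ee
Tile space by small cubes $\square$ of fixed size, and let $h_\square$ be the value of $h$ at the centre. The kernel $g_1$ is nonnegative, integrable, and bounded below by a positive constant near $0$. Its contribution is thus at least $c\sum h_\square X(\square)^2-C(h,X)$.

For $g_r-g_1$, restore the diagonal at a cost $C\omega(r)(h,X)$, and put $\zeta=e^{-a}\xi$. Symmetrizing in $x,y$ turns the integral into
\be
\iint\big(1+\kappa(x,y)\big)(g_r-g_1)(x-y)\,d\zeta\,d\zeta,\qquad\kappa=\cosh(a(x)-a(y))-1 .
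\ee
The term without $\kappa$ is $(2\pi)^{-d}\int(\hat g_r-\hat g_1)|\hat\zeta|^2\ge0$.

The kernel $\kappa\cdot(\eta_\rho*\eta_\rho)$ is supported in $|x-y|\le\rho$, and its derivatives of order $j$ are $O(K^{-2}\rho^{-d-j})$. Apply $(1-\rho^2\nabla^2)^n$ in each variable, with $n$ large, and use Schur's test. This bounds the term with $\kappa$ by
\be
CK^{-2}\int m(k)|\hat\zeta(k)|^2dk,\qquad m(k)=\int_1^r\rho^{2\alpha-1}(1+\rho^2|k|^2)^{-2n}d\rho .
\ee
For $|k|\le\frac12$ we have $m(k)\lesssim\min(r,1/|k|)^{2\alpha}\lesssim\hat g_r-\hat g_1$, because $\hat\eta\ge\cos\frac12$ on the unit ball. For $|k|>\frac12$ we have $m(k)\lesssim(1+|k|^2)^{-2n}$. This is the Fourier transform of a bounded, exponentially decaying kernel, so that range contributes at most $CK^{-2}\sum h_\square(X(\square)^2+1)$. For large $K$, the two positive terms absorb these errors up to $C(h,1)$. This proves \eqref{pos}.

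\emph{Step 2: descent through the scales.} We show that
\be\label{ind}
\int_{B_\rho}|v|\le C_1\lambda(\rho)\rho^d
\ee
for a constant $C_1\ge1$ chosen below. This holds for all sufficiently large $\rho$, since $v$ is periodic and $\lambda$ is unbounded. Assume it for all $\rho\ge2\ell$, where
\be\label{cond}
\ell\ge2K,\qquad C_1^2\lambda(\ell)\le\ell^{2\alpha}.
\ee
Write $\lambda=\lambda(\ell)$. In what follows, implicit constants do not depend on $C_1$.

For $t\ge1$ we have $\lambda(t\ell)\lesssim t^\nu\lambda$, with some $\nu<2\alpha$. Hence \eqref{Abump} gives, for every $\ell$-bump $u$ centred at the origin,
\be\label{apriori}
|(u,\xi)|=\Big|\int v\,Au\Big|\lesssim C_1\lambda\,\ell^s .
\ee
In particular $(\sqrt h,X)\lesssim\ell^d$. The decay of $\theta$ shows in the same way that $h\cdot(\theta_r*v)$ is $O(C_1\lambda)$ times such a bump.

Our normalization gives $(g-g_r)(0)\le0$. By \eqref{theta}, therefore,
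\be
\varphi_i(x_i)-c\ge\int_{y\ne x_i}g_r(x_i-y)\,d\xi(y)+\theta_r*v(x_i).
\ee
Multiply by $h(x_i)$, sum over the particles, and insert $X=b+\xi$:
\be
\sum_ih(x_i)(\varphi_i(x_i)-c)\ge\int hbv+\iint_{x\ne y}h(x)g_r(x-y)\,d\xi\,d\xi+\big(h\cdot(\theta_r*v),\xi\big).
\ee
By \eqref{hyp}, the left side is at most $C\lambda(\sqrt h,X)\lesssim\lambda\ell^d$, and $\int hbv_-\lesssim\lambda\ell^d$. The last two terms are controlled by \eqref{pos} and \eqref{apriori}. Since $b\ge\varepsilon$, we find
\be
\int_{B_\ell}|v|\le C_2\lambda\ell^d\big(1+C_1^2\lambda\ell^{-2\alpha}\big)\le2C_2\lambda\ell^d ,
\ee
with $C_2\ge1$ independent of $C_1$. Choose $C_1=2C_2$. Then \eqref{ind} propagates downward as long as \eqref{cond} holds, and this includes all $\ell\ge CT^{1/(2\alpha)}$. The bound on $X(B_\ell)$ follows from $(\sqrt h,X)\lesssim\ell^d$. \qed

\section{The one-dimensional obstacle problem}\label{app:1d}

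Let $2\alpha>1$. In \eqref{J}, $F$ ranges over the functions $F_0+u$, where $F_0$ is a fixed profile and $u\in L^1\cap H^\alpha$. The form is $(F,AF)=\int|k|^{2\alpha}|\hat F|^2dk/2\pi$, which is finite on this class.

Along a minimizing sequence, $u$ is bounded in $L^1$ and in the homogeneous $H^\alpha$ seminorm, hence in $H^\alpha$. Weak compactness and Fatou's lemma give a minimizer $F_*$. It is not constant, so $J_\alpha>0$. For every admissible $G$,
\be\label{vi}
\int(G-F_*)+(G-F_*,AF_*)\ge0 .
\ee
In particular $AF_*\ge-1$ as a distribution.

\begin{proof}[Proof of Lemma \ref{prof}]
Let $j$ be a smooth probability density supported in $[0,\epsilon]$, and put $F_\pm=F_**j(\pm\,\cdot)$. Then $AF_\pm\ge-1$ and $(F_\pm,AF_\pm)\le(F_*,AF_*)$. Also $F_+\ge\one_{x\le0}$ and $\mathcal J(F_+)\le J_\alpha+\epsilon$. Taking $G=\one_{x\le0}*j$ in \eqref{vi} gives
\be
\int_{-\infty}^0AF_-=(G,AF_*)\ge(F_*,AF_*)+\int(F_*-\one_{x\le0})-\epsilon ,
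\ee
which implies the required bound for $F_-$.

A slight dilation about the origin makes $\inf AF_\pm>-1$. Finally, all derivatives of $F_\pm-F_0$ are integrable. Cutting this difference off smoothly at a large distance changes $AF_\pm$ arbitrarily little in $L^1\cap L^\infty$, and preserves $F_+\ge\one_{x\le0}$. The resulting profiles satisfy the lemma with $2\epsilon$ in place of $\epsilon$.
\end{proof}

For $\frac12<\alpha\le1$ the minimizer is explicit. We use the classical identities \cite{Dyda}
\be
A(1-x^2)_+^{\alpha}=\Gamma(1+2\alpha),\qquad A(1-x^2)_+^{\alpha-1}=0\qquad\text{on }(-1,1).
\ee
With ${\rm B}={\rm B}(\frac12,\alpha)$, define
\be
U(x)=\frac1{\rm B}\int_x^\infty(1-y^2)_+^{\alpha-1}(1-y)\,dy=\frac1{\rm B}\int_x^\infty(1-y^2)_+^{\alpha-1}dy-\frac{(1-x^2)_+^\alpha}{2\alpha{\rm B}} .
\ee
On $(-1,1)$, $A$ applied to the last integral is constant and odd, hence zero. Thus $AU=-a^{2\alpha}$ there, where $a^{2\alpha}=\Gamma(2\alpha)/{\rm B}$.

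On $x\le-1$, $U$ takes its maximum value $1$, and $AU\ge0$. For $\alpha<1$, $AU$ is continuous at $1$, because $U$ is $C^{1+\alpha}$ there. It increases for $x>1$, where it is a negative multiple of $\int U(y)|x-y|^{-1-2\alpha}dy$. For $\alpha=1$ it vanishes on $x>1$.

Hence $F_*(x)=U(x/a-1)$ satisfies $1+AF_*\ge0$, with equality wherever $F_*>\one_{x\le0}$. This gives \eqref{vi}, so $F_*$ is the minimizer by convexity.

A Beta integral gives $\int(F_*-\one_{x\le0})=2\alpha a/(2\alpha+1)$. Stationarity under dilations shows that this also equals $(2\alpha-1)(F_*,AF_*)/2$. Adding the two terms of $\mathcal J$ yields \eqref{Jexplicit}.

\section{Equality of the stresses}\label{app:swap}

We prove Lemma \ref{stress}. Let $\Sigma$ be a piecewise smooth bijection of the torus, applied to every particle. A change of variables and Jensen's inequality give
\be\label{jensen}
\E_b\big[H_b(\Sigma X)-H_b(X)\big]\ge\beta^{-1}\E_b(\ln\det\nabla\Sigma,X).
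\ee
Write $\Sigma_\#$ for the push-forward and put $\nu=\Sigma_\#b-b$. Then
\be\label{dH}
H_b(\Sigma X)-H_b(X)=\frac12\iint_{x\ne y}\big[g(\Sigma x-\Sigma y)-g(x-y)\big]d\xi\,d\xi+(g*\nu,\Sigma_\#\xi)+\frac12(g*\nu,\nu).
\ee

Fix a smooth, compactly supported vector field $\psi_0$ on $\R^d$. For large $\ell$, let $B=B_\ell$ and
\be
\mathcal T(x)=x+\ell^{1-2\alpha}\psi_0(x/\ell).
\ee
Sample $a$ from $p$ and $a'$ from $p'$, independently. Let $\Sigma$ exchange $a+B$ and $a'+B$ by translation, and then apply $\mathcal T$ centred at $a$. We average \eqref{jensen} over $a$ and $a'$.

Two cutoffs $K<M$ will appear. We take limits in the following order: along the sequence of systems, then $M\to\infty$, then $\ell\to\infty$, and last $K\to\infty$. Flatness implies $\sup p'\to0$. Pairs $a,a'$ at bounded distance, for which we set $\Sigma={\rm id}$, therefore contribute $o(1)$ to each average below.

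\emph{Step 1: the terms that are at most linear in $\xi$.} The average of $\xi(a+\cdot)$ over $a$ has the density $\bar\xi(x)=(p(\cdot-x),\xi)$. Split $p$ into $p*\eta_r$ and a remainder. Proposition \ref{local} gives $\|\bar\xi(x)\|_{L^2}\lesssim r^{-2\alpha}+C_r\|\nabla p\|_*$ for every $r\ge1$. Hence
\be\label{bar}
\sup_x\|\bar\xi(x)\|_{L^2}\to0 ,
\ee
and likewise for $p'$.

The density $\nu$ is supported near $a$ and $a'$. Uniformly, $\nu=\nu_0(\cdot-a)+o(1)$, where $\nu_0=\mathcal T_\#1-1$ has integral zero. Put $\zeta=\Sigma_\#\xi-\xi$, so that $(g*\nu,\Sigma_\#\xi)=\int\nu\varphi+(g*\nu,\zeta)$. The first term averages to zero in the limit, by Proposition \ref{local}(b) and $\|p*\nu_0\|_*\to0$. So does the second, by \eqref{bar} and the decay of $g*\nu_0$.

As $\ell\to\infty$, $\nu_0=-\ell^{-2\alpha}(\dv\psi_0+o(1))(\cdot/\ell)$. The last term of \eqref{dH} therefore becomes
\be
\ell^s\big[\tfrac12\|\dv\psi_0\|^2_{-\alpha}+o(1)\big],\qquad\|u\|_{-\alpha}^2=(u,A^{-1}u)\ \text{ on }\R^d .
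\ee
The right side of \eqref{jensen} becomes $\beta^{-1}\int\ln\det\nabla\mathcal T=O(\ell^{d-4\alpha})=o(\ell^s)$.

\emph{Step 2: the scales larger than $M$.} Let $\Phi=\theta_M*\varphi$. In $L^2$ we have $\Phi=O(1)$ and $\nabla\Phi=O(1/M)$. These scales contribute to the double integral in \eqref{dH} the amount
\be
(\Phi,\zeta)+O_\ell(M^{-s})=\big[\xi(a'+B)-\xi(a+B)\big]\big[\Phi(a)-\Phi(a')\big]+O_\ell(M^{-1}+M^{-s}).
\ee
By flatness, we may shift $a$ and $a'$ by independent vectors of law $\eta_{\sqrt M}$. This changes $\Phi$ by $O(M^{-1/2})$, and the charges averaged over the shifts are $O_\ell(M^{-\alpha})$. The contribution therefore vanishes as $M\to\infty$.

For the remaining kernel $g_M$, there are three kinds of terms. The first consists of the new interactions between each ball and its new surroundings. These are bilinear in $\xi(a+\cdot)$ and $\xi(a'+\cdot)$, with a fixed integrable kernel. They vanish in the limit, by the independence of $a,a'$ and by \eqref{bar}. The next two steps treat the other kinds.

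\emph{Step 3: the interactions that were cut.} These contribute $-I-I'$. By \eqref{avg},
\be
I=\int g_M(z)\,|B\setminus(B+z)|\;\mathcal C(dz),
\ee
and $I'$ is the same expression for $p'$. The part $g_1$ gives $O(\ell^{d-1})$.

For $G=g_M-g_1$ we pass to Fourier space. By \eqref{avg}, $\mathcal C$ is positive definite. Its spectral measure $\sigma$ has bounded mass on unit balls, by Proposition \ref{local}(a). Moreover, $G*\xi=(\theta_1-\theta_M)*\varphi$ is bounded in $L^2$ uniformly in $M$. Thus $\int\hat G^2d\sigma\lesssim1$, and monotone convergence gives
\be\label{spec}
\int_{|k|\le1}|k|^{-4\alpha}d\sigma<\infty .
\ee
The contribution of $G$ to $I$ is $\int Y\,d\sigma$, where
\be
Y(k)=\int\big[\hat G(k)-\hat G(k-k')\big]\,|\hat\one_B(k')|^2\frac{dk'}{(2\pi)^d}.
\ee
We have $|\hat\one_B(k')|^2\lesssim\ell^{2d}(1+\ell|k'|)^{-d-1}$. The derivatives of order $j$ of $\hat G$ are $O(|k|^{-2\alpha-j})$ and decay rapidly at infinity, uniformly in $M$. On $|k'|\le|k|/2$, use Taylor's formula, in which the linear term cancels by symmetry. Elsewhere, bound the two terms separately. This gives
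\be
|Y(k)|\lesssim\ell^d|k|^{-2\alpha}\min\Big(1,\frac1{\ell|k|}\Big)\quad(|k|\le1),\qquad|Y(k)|\lesssim\ell^{d-1}|k|^{-d-1}\quad(|k|>1).
\ee
Consequently, uniformly in $M$,
\be
\ell^{-s}|I|\lesssim\ell^{2\alpha-1}+\int_{|k|\le1}\min\big((\ell|k|)^{2\alpha},(\ell|k|)^{2\alpha-1}\big)\,|k|^{-4\alpha}d\sigma .
\ee
By \eqref{spec}, $\limsup_\ell\ell^{-s}(|I|+|I'|)\le C_0$ for a finite $C_0$ independent of $\psi_0$. If $2\alpha<1$, dominated convergence allows us to take $C_0=0$.

\emph{Step 4: the deformation.} What remains is the kernel $\frac12[g_M(\mathcal Tx-\mathcal Ty)-g_M(x-y)]$. It is integrated over $B\times B$ against the charge seen from $a'$, and over $B^c\times B^c$ against the charge seen from $a$.

The strain $\nabla\mathcal T-{\rm Id}$ is $O(\ell^{-2\alpha})$. By (i) and (ii), a scale $K\le\rho\le\ell$ contributes $O(\ell^s\rho^{-2\alpha}\ln^2\rho)$. A scale $\rho>\ell$ contributes $O(\ell^{s+1-2\alpha}\rho^{-1}\ln^2\ell)$. Together these are $O(K^{-\alpha}\ell^s)$.

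For $g_K$, Taylor's formula and \eqref{avg} give
\be
\ell^s\Big[\Pi'_K:\int_{B_1}\nabla\psi_0+\Pi_K:\int_{B_1^c}\nabla\psi_0+o(1)\Big]
=\ell^s\Big[(\Pi_K'-\Pi_K):\int_{B_1}\nabla\psi_0+o(1)\Big],
\ee
where the colon is the scalar product of matrices.

\emph{Step 5: conclusion.} Dividing \eqref{jensen} by $\ell^s$ and taking the limits, we obtain, for every $\psi_0$,
\be\label{final}
(\Pi'-\Pi):\int_{B_1}\nabla\psi_0+\tfrac12\|\dv\psi_0\|_{-\alpha}^2+C_0\ge0 .
\ee
Any traceless linear field on $B_1$ extends to a divergence-free $\psi_0$. Its large multiples, of both signs, show that $\Pi'-\Pi=P\cdot{\rm Id}$ for a scalar $P$.

Every smooth, compactly supported $u$ of integral zero is of the form $\dv\psi_0$. Optimizing \eqref{final} over its multiples gives
\be
P^2\Big(\int_{B_1}u\Big)^2\le2C_0\|u\|_{-\alpha}^2 .
\ee
If $s>d-1$, then $C_0=0$, so $P=0$. If $s=d-1$ and $P\ne0$, this inequality would put $\one_{B_1}$ in $H^{1/2}$ by duality. That contradicts the logarithmic divergence in \eqref{norms}. Hence $\Pi=\Pi'$ in both cases. \qed

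\end{document}
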